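# Correlated directions accelerate randomized forward mode gradient descent without momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) based on the randomized forward mode gradient (RFG) evaluates one directional derivative per iteration and moves along that same direction. For a quadratic in $d$ variables with condition number $\kappa$, Shukla and Shin proved that it halves the error in $O((d+\kappa_4-1)\kappa)$ iterations, where $\kappa_4$ is the kurtosis of the directions. The sharpest known bound is $O(\rho\kappa)$, where $\rho\le d$ is the trace of the Hessian divided by its largest eigenvalue. We show that the same update needs only $\min\{\rho\kappa,\ d^2\sqrt\kappa/\rho\}\,\kappa^{o(1)}\log d$ iterations if successive directions may be correlated and the learning rate may use the curvature along the current direction. This is at most $d\kappa^{3/4+o(1)}\log d$ on every positive definite quadratic. When $\rho$ is of order $d$, which is the worst case for the earlier bounds, it is $d\kappa^{1/2+o(1)}\log d$ and nearly matches momentum methods. The results are stated in exact arithmetic.

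## 1. Introduction

Forward mode automatic differentiation (AD) returns a function value and one directional derivative while using little memory. The simplest optimizer built on it is the RFG-based GD method [3, 14],

$$
x^{(k+1)}=x^{(k)}-\eta_k\big(z_k^\top\nabla f(x^{(k)})\big)z_k .\tag{1.1}
$$

It never assembles a gradient and keeps no momentum vector.

Shukla and Shin [14, section 4.1] analyzed (1.1) on quadratics, with independent directions and a constant learning rate. For directions with i.i.d. components, their mean-square contraction factor is

$$
1-\frac1{d+\kappa_4-1}\Big[1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big].
$$

Even at the smallest kurtosis, this gives order $d\kappa$ iterations to halve the error.

The present paper lowers the exponent of $\kappa$ by an amount that does not depend on $d$. We keep the update (1.1), with positive learning rates, and change how its inputs are chosen. Directions come in long sequences built from one random orthogonal matrix. Each learning rate is computed from preassigned numbers and the last two directional derivatives. Table 1 compares the outcome, Theorem 4.3, with earlier bounds.

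| Method | Momentum | Iterations |
|---|---|---|
| RFG-based GD [14] | no | $d\kappa$ |
| Trace bounds [10, 21] | no | $\rho\kappa$ |
| Theorem 4.3, every spectrum | no | $d\kappa^{3/4+o(1)}$ |
| Theorem 4.3, $\rho\asymp d$ | no | $d\kappa^{1/2+o(1)}$ |
| Accelerated methods [9, 11] | yes | $d\kappa^{1/2}$ |

*Table 1. Iterations needed to halve the error on a quadratic, with constants and logarithms omitted.*

The idea is to use a few high-curvature directions of the iterate itself as temporary storage. A linear combination of gradients along a descent trajectory can approximate the Newton step. We accumulate one block of that combination in the storage directions, retrace the trajectory, and then apply the stored correction. All of these operations are compiled into iterations of (1.1).

**Related work.** The bound $O(\rho\kappa)$ is due to Leventhal and Lewis [10] for coordinate directions and to Yue, Yang, Fang and Lin [21] for Gaussian directions. Randomly permuting the coordinates does not change the worst-case order of coordinate descent [16]. Momentum gives $O(d\sqrt\kappa)$ [9, 11], and less for decaying spectra [21]. Our result does not improve on those momentum bounds.

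With full gradients, learning rates alone give acceleration. Chebyshev steps do so on quadratics [19], and the silver schedule does so on smooth strongly convex functions [1], with an exponent now known to be sharp [8]. A two-step stochastic version appears in [2]. For partial updates, momentum-free acceleration is known under structural hypotheses: consistent ordering for successive over-relaxation [20], and two blockwise orthonormal blocks in [13]. We know of no earlier bound $d\kappa^{1-c}$ for (1.1), even up to logarithms, that holds for all Hessians with an absolute constant $c>0$.

Several ingredients are borrowed. Combining the iterates of a stationary method by a Chebyshev polynomial is the semi-iterative method [7]. Computing with commutators in occupied memory, and restoring that memory afterwards, comes from [4, 5]. Our product formulas follow [6, 15, 18], and triangular truncation is a standard tool for relaxation methods [12].

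Section 2 fixes notation, and section 3 describes the algorithm. Section 4 contains the convergence results, and section 5 discusses examples and costs. The main construction is carried out in the appendices.

## 2. Preliminaries on RFG-based gradient descent

Let $f(x)=\frac12\|Ax-b\|^2$, with Hessian $H=A^\top A$, minimizer $x^*$ and minimum $f^*$. We are given $0<\mu\le L$ with $\mu I\preceq H\preceq LI$. We may assume $L\le\operatorname{tr}H$, since otherwise $L$ can be replaced by the trace. Put

$$
\kappa=L/\mu,\qquad \rho=\operatorname{tr}H/L,\qquad \bar\lambda=\operatorname{tr}H/d .
$$

Then $\max\{1,d/\kappa\}\le\rho\le d$.

Matrix norms are spectral, $X^+$ is the pseudoinverse, and $\operatorname{ad}_XY=[X,Y]=XY-YX$. For a vector or matrix $Z$ we write $\hat Z=H^{1/2}Z$. The error $\mathbf e=H^{1/2}(x-x^*)$ satisfies $\|\mathbf e\|^2=2(f(x)-f^*)$.

We will use the known trace bound when $\rho$ is small.

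**Lemma 2.1** (cf. [21, Theorem 1]). *With independent standard Gaussian directions and $\eta=1/(3\operatorname{tr}H)$, each iteration of (1.1) multiplies $\mathbb E[f-f^*]$ by at most $1-1/(3\rho\kappa)$.*

*Proof.* For $g=\nabla f(x)$,
$$\mathbb E[(z^\top g)^2z^\top Hz]=\|g\|^2\operatorname{tr}H+2g^\top Hg\le3\|g\|^2\operatorname{tr}H.$$
The expected decrease is therefore at least $\eta\|g\|^2/2\ge\eta\mu(f(x)-f^*)$. ∎

## 3. Forward mode gradients with correlated directions

### 3.1. RFG-based relaxation algorithms

**Definition 3.1.** For $z\ne0$ and $t\in\mathbb R$, the *relaxation* $(z,t)$ is the update (1.1) with direction $z$ and learning rate $(1-e^{tc})/c$, where $c=z^\top Hz$. A *word* is a finite sequence of relaxations.

The relaxation $(z,t)$ multiplies the error $\mathbf e$ by $\exp(t\hat z\hat z^\top)$. We use the same symbol for a word and for the product of these matrices, with the rightmost factor acting first. Reversing a word and negating every $t$ gives its exact inverse.

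The curvature $c$ need not be known in advance, and negative learning rates are unnecessary.

**Lemma 3.2.** *A relaxation can be performed by two iterations of (1.1) along $z$. Their learning rates are positive and depend only on $t$, $\mu\|z\|^2$ and the two observed directional derivatives.*

*Proof.* Take $\eta_1=2/(\mu\|z\|^2)$, and let $g_1,g_2$ be the directional derivatives before and after this step. If $g_1=0$, neither the iterations nor the relaxation move the point.

Otherwise $\phi=g_2/g_1=1-\eta_1c\le-1$, which determines $c$. Take $\eta_2=(1-e^{tc}/\phi)/c>0$. The two steps multiply the component of $\mathbf e$ along $\hat z$ by $\phi(1-\eta_2c)=e^{tc}$ and fix its orthogonal complement. ∎

**Remark 3.3.** On a quadratic, the values $f(x)$ and $f(x\pm hz)$ determine the slope and curvature along $z$ exactly. Relaxations can thus be run from function values, for any $h>0$, with no finite difference error.

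**Algorithm 3.1** (RFG-based GD with correlated directions). The inputs are $f,\mu,L$, a starting point, and $\delta\in(0,\frac14]$. Measure $\operatorname{tr}H$ with $2d$ directional derivatives, and set

$$
r=\max\{1,\lfloor\rho\kappa^{-3\delta}\rfloor\},\qquad \beta=\min\{L,3\kappa^\delta\bar\lambda\}.
$$

Then repeat the following epoch.

1. Draw a Haar orthogonal matrix $[O\ \ W]$, where $O$ has $2r$ columns.
2. If $\rho\ge\kappa^{3\delta}$, set $V=\bar\lambda^{-1/2}O$. Otherwise $r=1$; measure the three distinct entries of $O^\top HO$ and set $V=O(O^\top HO)^{-1/2}$.
3. Run the word of Theorem 4.2 for $(V,W,\beta)$.
4. If $f$ has increased, run the inverse word.

### 3.2. Curvature analysis of a random frame

The Hessian is nearly scalar on a random subspace whose dimension is well below $\rho$.

**Lemma 3.4.** *Let $Z$ consist of $k$ columns of a Haar orthogonal matrix. For $y>0$,*

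$$
\mathbb P\big(\|Z^\top HZ/\bar\lambda-I\|>2y\big)\le2\cdot9^k\exp\big(-\rho\min\{y,y^2\}/8\big).
$$

*Proof.* Let $g$ be standard Gaussian and $u=g/\|g\|$. Then $\mathbb E[g^\top Hg\mid u]=d\,u^\top Hu$. For $|s|\le1/(4L)$, Jensen's inequality and the chi-square moment generating function give

$$
\mathbb E\,e^{s(d\,u^\top Hu-\operatorname{tr}H)}\le e^{2s^2\operatorname{tr}(H^2)}\le e^{2s^2L\operatorname{tr}H}.
$$

Taking $s=\pm\min\{y,1\}/(4L)$ yields
$$\mathbb P\big(|u^\top Hu/\bar\lambda-1|>y\big)\le2e^{-\rho\min\{y,y^2\}/8}.$$
The unit sphere of $\mathbb R^k$ has a $\frac14$-net with at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [17, chapter 4]. A union bound finishes the proof. ∎

## 4. Convergence analysis for quadratic functions

The analysis uses the random frame only through the following conditions.

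**Assumption 4.1.** We have $2r<d$ and $V=[V_1\ V_2]$ with $V_1,V_2\in\mathbb R^{d\times r}$. The columns of $W$ form an orthonormal basis of $(\operatorname{range}V)^\perp$. They are split into $B=\lceil d/r\rceil-2$ blocks $W_i\in\mathbb R^{d\times r}$, the last padded with zero columns if necessary. Moreover $B\le\kappa^2$, $\log(2d)\le\kappa$, and

$$
\|V^\top HV-I\|\le\kappa^{-\delta},\qquad \max_i\|W_i^\top HW_i\|\le\beta\le L .
$$

### 4.1. RFG-based gradient descent with correlated directions

**Theorem 4.2.** *For each $\delta\in(0,\frac14]$ there are constants $C_\delta$ and $\kappa_0(\delta)$ with the following property. For $\kappa\ge\kappa_0(\delta)$ there is a word, depending only on $V,W,\beta,\mu,L,\delta$, whose length is at most*

$$
C_\delta\,dB\sqrt{B\beta/\mu}\;\kappa^\delta\log d
$$

*and whose matrix has norm at most $\frac12$ for every $\mu I\preceq H\preceq LI$ satisfying Assumption 4.1.*

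*Proof.* See Appendix B. ∎

Our main result follows.

**Theorem 4.3.** *Let $d\ge3$, $\delta\in(0,\frac14]$ and $\epsilon\in(0,\frac12]$. Either Algorithm 3.1 or the iteration of Lemma 2.1, selected from $d,\kappa,\rho,\delta$ alone, returns a final iterate $x$ with*

$$
\mathbb E\|x-x^*\|^2\le\epsilon\,\|x^{(0)}-x^*\|^2
$$

*after $N$ forward mode evaluations, where*

$$
N\le C_\delta\min\Big\{\rho\kappa,\ \frac{d^2}{\rho}\sqrt\kappa\Big\}\,\kappa^{7\delta}\log d\,\log\frac1\epsilon
\ \le\ C_\delta\,d\,\kappa^{3/4+7\delta}\log d\,\log\frac1\epsilon .\tag{4.1}
$$

*Proof.* The second inequality holds because a minimum is at most a geometric mean. For the first, it suffices to reduce $\mathbb E[f-f^*]$ by the factor $\epsilon/\kappa$.

Lemma 2.1 does this in $O(\rho\kappa\log(\kappa/\epsilon))$ iterations. That proves (4.1) if $\rho\kappa$ attains the minimum. Since $\rho\le d^2/\rho$, it also proves (4.1) if $\kappa<\log(2d)$, or if $\kappa$ is below any fixed threshold depending on $\delta$.

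In the remaining case, run Algorithm 3.1. We have $\frac12\rho\kappa^{-3\delta}\le r\le\rho$. For large $\kappa$ we also have $2r<d$ and

$$
B\le2\kappa^{3\delta}d/\rho\le\kappa^2,\qquad B\beta/\mu\le6\kappa^{1+4\delta}.\tag{4.2}
$$

If $\rho<\kappa^{3\delta}$, then $V^\top HV=I$. Otherwise $\rho\ge r\kappa^{3\delta}$. Lemma 3.4 with $y=\kappa^{-\delta}/2$ then shows that the condition on $V$ fails with probability at most $2(81e^{-\kappa^\delta/32})^r$. With $y=\kappa^\delta$, the condition on the blocks $W_i$ fails with probability at most $2\kappa^2(9e^{-\kappa^\delta/8})^r$.

For large $\kappa$, Assumption 4.1 therefore holds with probability at least $\frac12$, independently of earlier epochs. When it holds, Theorem 4.2 multiplies $f-f^*$ by at most $\frac14$. When it fails, step 4 prevents any increase. Each epoch thus multiplies $\mathbb E[f-f^*]$ by at most $\frac58$, and $\lceil3\log(\kappa/\epsilon)\rceil$ epochs suffice.

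By (4.2) and Lemma 3.2, an epoch costs at most $C_\delta(d^2/\rho)\kappa^{1/2+6\delta}\log d$ evaluations. Absorbing $\log\kappa$ into $\kappa^\delta$ gives (4.1). ∎

**Remark 4.4.** The failure probability above tends to zero as $\kappa$ grows. If a high-probability guarantee is enough, one may draw a single frame, omit step 4, and repeat one word. The method is then a periodic linear iteration.

### 4.2. A lower bound for words with bounded steps

A variant of the classical Chebyshev argument limits what a fixed word can do.

**Proposition 4.5.** *Let $d\ge2$, $\epsilon\le\frac14$, and let $\kappa$ exceed a sufficiently large absolute constant. Suppose a word $(z_k,t_k)_k$ multiplies $\|x-x^*\|$ by at most $\epsilon$, from every starting point, for all $\mu I\preceq H\preceq LI$ of trace $dL/2$. Then*

$$
S:=L\sum_k|t_k|\,\|z_k\|^2=\Omega\big(d\sqrt\kappa\log(1/\epsilon)\big).
$$

*Proof.* Let $m=\lfloor d/2\rfloor$ and $H_\lambda=\operatorname{diag}(\lambda I_m,(L-\lambda)I_m,\frac L2I_{d-2m})$. Let $\phi(\lambda)$ be the leading $m\times m$ minor of $\prod_k\exp(t_kz_kz_k^\top H_\lambda)$. This function is entire, $\phi(0)=1$, and $|\phi|\le\epsilon^m$ on $[\mu,L/2]$.

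Each factor is a rank-one perturbation of $I$, so at most one of its singular values exceeds $1$. Taking $m$th exterior powers gives $|\phi(\lambda)|\le e^{3S}$ for complex $|\lambda|\le2L$.

The Taylor polynomial of degree $n=\lceil(3S+m\log(1/\epsilon))/\log2\rceil$ therefore equals $1$ at $0$ and has modulus at most $2\epsilon^m$ on $[\mu,L/2]$. The extremal property of Chebyshev polynomials forces $2\epsilon^m\ge e^{-O(n/\sqrt\kappa)}$. Rearranging proves the claim. ∎

When $\rho=d/2\ge\kappa^{3\delta}$, our words have $L|t_k|\|z_k\|^2=O(1)$. Assumption 4.1 is convex in $H$, so with high probability one of them works on the whole segment used in this proof. Among such words, our length is optimal up to the factor $\kappa^{O(\delta)}\log d$.

## 5. Examples and computational cost

### 5.1. Quadratic functions

Suppose the singular values of $A$ are equally spaced from $1$ to $\sqrt\kappa$, with arbitrary singular vectors. Then $\rho\ge d/4$. The bounds of [10, 14, 21] for (1.1) are all of order $d\kappa$, while (4.1) gives $d\kappa^{1/2+o(1)}\log d$.

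In any fixed dimension $d\ge3$, the inequality $\rho\ge1$ gives $\kappa^{1/2+o(1)}$ iterations for every spectrum. The exponent $3/4$ arises only when $\rho$ is near $d\kappa^{-1/4}$.

### 5.2. Storage and precision

Besides the iterate and read-only access to its random frame, the algorithm carries only position counters and a bounded number of measured scalars. However, the construction amplifies a signal of size $\exp(-\kappa^{1/2+O(\delta)})$, and $C_\delta$ grows rapidly as $\delta\to0$. Theorem 4.3 is a result on iteration complexity. We do not propose it as a floating-point method, and we report no experiments.

## 6. Summary

Linear dependence on the condition number is not inherent in the RFG-based GD update. Correlated directions and curvature-based learning rates lower the exponent to $3/4+o(1)$ on all positive definite quadratics, with nearly linear dependence on the dimension. They lower it to $1/2+o(1)$ when the mean eigenvalue is comparable to the largest.

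We have not proved the bound $d\kappa^{1/2+o(1)}$ for every spectrum. A numerically stable construction and an extension beyond quadratics also remain open.

## Appendix A. Useful approximation lemmas

The first lemma is a form of the triple-jump construction [6, 15, 18].

**Lemma A.1.** *Let $\Psi$ be an entire matrix function with $\|\Psi(t)^{\pm1}\|\le C_0$ for complex $|t|\le1$. Suppose $\Psi(t)=I+t^pX+O(t^{p+1})$, where $p\in\{1,2\}$. For $\zeta,\nu\in(0,1)$, some product of $O(\zeta^{-\nu})$ factors $\Psi(t_j)^{\pm1}$, with $t_j\in(0,1]$, equals $e^X+O(\zeta)$. This remains true if each factor is perturbed by $O(\zeta^2)$. The constants depend only on $C_0$, $\nu$ and the perturbation constant. The times and signs depend only on $p,\nu,\zeta$.*

*Proof.* Cauchy's estimate gives $\|X\|\le C_0$. Start with $\Psi_p=\Psi$. Suppose that $k\ge p$ and
$$\Psi_k(t)=e^{t^pX}+t^{k+1}Y+O(t^{k+2}).$$
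Set

$$
\Psi_{k+1}(t)=\Psi_k(ut)\Psi_k(vt)^{-1}\Psi_k(ut),\qquad u=\big(2-2^{p/(k+1)}\big)^{-1/p},\quad v=2^{1/(k+1)}u .
$$

Since $2u^p-v^p=1$ and $2u^{k+1}=v^{k+1}$, we get $\Psi_{k+1}(t)=e^{t^pX}+O(t^{k+2})$.

Stop once $k+1\ge2p/\nu$. Then $\Psi_k$ has a bounded number of factors and is bounded on a disc of fixed radius. Cauchy's estimate makes its remainder uniformly $O(|t|^{k+1})$.

Take $t=m^{-1/p}$ with $m=\lceil C\zeta^{-\nu}\rceil$, where $C$ is large enough that all times lie in $(0,1]$. Then $\Psi_k(t)=e^{X/m}+O(\zeta^2)$, even with perturbed factors. Its $m$th power is $e^X+O(m\zeta^2)=e^X+O(\zeta)$. ∎

For $Z=[z_1\cdots z_k]$ with $k\le d$, define the *sweep*

$$
S_Z(t)=e^{t\hat z_k\hat z_k^\top}\cdots e^{t\hat z_1\hat z_1^\top},
$$

omitting zero columns. For real $t$ it is a word, and $S_Z'(0)=\hat Z\hat Z^\top$.

**Lemma A.2.** *Let $\ell=\lceil40\log_2(2d)\rceil$. If $\|\hat Z\|\le3$, then $\|S_Z(t)^{\pm1}\|\le2$ for complex $|t|\le1/\ell$.*

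*Proof.* Let $T$ be the strictly lower triangular part of $\hat Z^\top\hat Z$. Let $\Delta=\operatorname{diag}((e^{tc_j}-1)/c_j)$, where $c_j=\|\hat z_j\|^2\le9$. Forward substitution gives

$$
S_Z(t)=I+\hat Z(I-\Delta T)^{-1}\Delta\hat Z^\top .
$$

Dyadic subdivision writes $T$ as a sum of $\lceil\log_2k\rceil$ matrices. Each consists of submatrices of $\hat Z^\top\hat Z$ on disjoint rows and disjoint columns. Hence $\|T\|\le9\log_2(2d)$.

Also $\|\Delta\|\le2/\ell$. Thus $\|\Delta T\|\le\frac12$ and $\|S_Z(t)-I\|\le36/\ell\le1$. The inverse is the reversed sweep at time $-t$, so the same bound applies to it. ∎

Below, $\mathsf T_k$ and $\mathsf U_k$ are the Chebyshev polynomials of the first and second kinds, and $\mathcal I=[e^{-8},1]$.

**Lemma A.3.** *Let $\kappa\ge2$ and $\frac12\kappa^{-3}\le\sigma\le\frac12$. There are an integer $n$ with $\log\kappa\le n=O(\sigma^{-1/2}\log\kappa)$ and a real polynomial $q(x)=\sum_{j=0}^nq_jx^j$ such that*

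$$
\max_{\lambda\in[\sigma,2]}|q(e^{-\lambda})-\lambda^{-1}|\le\kappa^{-10},\qquad \max_{\mathcal I}|q|=O(n^2),\qquad\sum_j|q_j|\le e^{O(n)}.
$$

*Proof.* Let $R(x)=\mathsf T_k(2e^\sigma x-1)/\mathsf T_k(2e^\sigma-1)$. Then $R(1)=1$, $|R|\le1$ on $[0,1]$, and $|R|\le2e^{-k\sqrt\sigma}$ on $[0,e^{-\sigma}]$.

Let $\chi_k$ be the degree-$k$ Taylor polynomial of $(x-1)/\log x$ at $1$. This series converges on $|x-1|<1$, so its error on $\mathcal I$ is $O(e^{-ck})$ for an absolute $c>0$. Put

$$
q(x)=\chi_k(x)\,\frac{1-R(x)}{1-x},\qquad n=2k .
$$

The approximation error on $[\sigma,2]$ is $O(\sigma^{-1}(e^{-ck}+e^{-k\sqrt\sigma}))$. The first claim follows with $k=\lceil C\sigma^{-1/2}\log\kappa\rceil$. Markov's inequality gives $|R'|\le2k^2$ on $[0,1]$, which proves the second. Expanding $q$ in the Chebyshev basis of $\mathcal I$ gives the third. ∎

Although the coefficients $q_j$ are large, the next lemma shows that we can evaluate $q$ at a perturbed operator safely. Operators on matrices carry the norm induced by the spectral norm.

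**Lemma A.4.** *Let $0\preceq M\preceq4I$ and $\mathcal A(X)=e^{M-4I}Xe^{-M}$. Suppose $\|\mathc\mathcal A'-\mathcal A\|\le\zeta\le cn^{-6}$, where $c$ is a small absolute constant. Then the polynomial of Lemma A.3 satisfies*

$$
\|q(\mathcal A')\|=O(n^5),\qquad\|q(\mathcal A')-q(\mathcal A)\|=O(n^9\zeta).
$$

*Proof.* Let $p$ have degree at most $n$ and satisfy $|p|\le1$ on $\mathcal I$. Expand $p(xy)$ in the product Chebyshev basis of $[e^{-4},1]^2$. There are at most $(n+1)^2$ coefficients, each of modulus at most $4$. The symmetric matrices $e^{M-4I}$ and $e^{-M}$ have spectra in $[e^{-4},1]$, so $\|p(\mathcal A)\|\le4(n+1)^2$.

Let $\mathcal B,\mathcal B'$ be the images of $\mathcal A,\mathcal A'$ under the affine map taking $\mathcal I$ to $[-1,1]$. For $k\le n$ we obtain $\|\mathsf T_k(\mathcal B)\|\le4(n+1)^2$ and $\|\mathsf U_k(\mathcal B)\|\le4(n+1)^3$. The three-term recurrence gives

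$$
\mathsf T_k(\mathcal B')-\mathsf T_k(\mathcal B)=\sum_{j<k}w_j\,\mathsf U_{k-1-j}(\mathcal B)(\mathcal B'-\mathcal B)\,\mathsf T_j(\mathcal B'),
$$

where $w_0=1$ and $w_j=2$ for $j\ge1$. By induction on $k$, this difference is $O(n^6\zeta)$ and $\|\mathsf T_k(\mathcal B')\|\le5(n+1)^2$. Since $q$ has $n+1$ Chebyshev coefficients of size $O(n^2)$, both claims follow. ∎

## Appendix B. Proof of Theorem 4.2

Put $\theta=\kappa^{-\delta}$ and take $\kappa_0$ large enough that $\theta\le1/7$. Implied constants may depend on $\delta$. They do not depend on $d,r,\kappa,H$, the frame, or the block index $i$.

### B.1. Matrices whose exponentials can be simulated

Consider a matrix $X$, defined for each instance of Assumption 4.1, with $\|X\|=O(1)$. We call it *$k$-simulable* if, for all fixed $a,\nu>0$ and every $s\in[-1,1]$, some word of length $O(k\kappa^\nu\log d)$ equals $e^{sX}+O(\kappa^{-a})$. Here the constants may also depend on $a$ and $\nu$, but not on $s$. The word may depend on $V,W,\beta,\mu,L$, but not otherwise on $H$. We call $X$ *internal* if all directions in these words lie in $\operatorname{range}V$.

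**Lemma B.1.**

1. *If $Z$ is a known matrix with at most $2r$ columns and $\|\hat Z\|\le3$, then $\hat Z\hat Z^\top$ is $r$-simulable.*
2. *Fixed linear combinations and commutators of $k$-simulable matrices are $k$-simulable.*
3. *If $Y_1,\dots,Y_B$ are $r$-simulable with common constants, then $B^{-1}\sum_iY_i$ is $d$-simulable.*
4. *If for each fixed $a$ the matrix $X$ is within $O(\kappa^{-a})$ of a $k$-simulable matrix, then $X$ is $k$-simulable.*
5. *Let $\Pi$ be an orthogonal projector, and let $K=\Pi K\Pi$ satisfy $\|K-\Pi\|\le\theta$. If $K$ and $X$ are $k$-simulable, then so are $\Pi X(I-\Pi)$ and $(I-\Pi)X\Pi$.*

*Operations 2–5 preserve the property of being internal.*

*Proof.* For 1, apply Lemmas A.1 and A.2 to $\Psi(t)=S_Z(st/\ell)$ with $\zeta=\kappa^{-a-1}$. Raise the result to the power $\ell=O(\log d)=O(\kappa)$.

For 2, constant multiples are immediate. For sums, commutators and claim 3, apply Lemma A.1 to

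$$
e^{tsX}e^{tsY},\qquad e^{tsX}e^{tY}e^{-tsX}e^{-tY},\qquad\prod_ie^{tsY_i/B},
$$

respectively, with $\zeta=\kappa^{-a}$. Replace each exponential by a word accurate to $O(\zeta^2\kappa^{-2})$. This is enough because $B\le\kappa^2$. In each case, the exponents in Lemma A.1 and in the inner words can be chosen so small that the total overhead is $O(\kappa^\nu)$.

Claim 4 is immediate from the definition.

For 5, note that $\operatorname{ad}_K$ preserves the four matrix blocks determined by $\Pi$. On each block it is within $2\theta$ of multiplication by $1$, $-1$ or $0$. Choose a polynomial $p$ with $p(1)=1$ and $p(0)=p(-1)=0$ whose derivatives of orders $1,\dots,j-1$ vanish at all three points. Then
$$p(\operatorname{ad}_K)X=\Pi X(I-\Pi)+O(\theta^j).$$
Apply 2 and 4. The other block is obtained from $p(-x)$. ∎

### B.2. The storage subspace

Let $P$ and $P_2$ be the orthogonal projectors onto the ranges of $\hat V$ and $\hat V_2$. Put $P_1=P-P_2$ and $Q=I-P$. The range of $P_1$ will hold the accumulated correction, and the range of $P_2$ will absorb unwanted commutator terms.

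The matrices $K=\hat V\hat V^\top$ and $K_2=\hat V_2\hat V_2^\top$ are internal and $r$-simulable. They satisfy the hypothesis of Lemma B.1(5) for $P$ and $P_2$, respectively. By the identity

$$
\hat Y\hat Z^\top+\hat Z\hat Y^\top=\tfrac12(\hat Y+\hat Z)(\hat Y+\hat Z)^\top-\tfrac12(\hat Y-\hat Z)(\hat Y-\hat Z)^\top
$$

and Lemma B.1, the following matrices and their transposes are $r$-simulable:

$$
\begin{aligned}
U_0&=(I-P_2)(\hat V_1\hat V_2^\top+\hat V_2\hat V_1^\top)P_2=P_1\hat V_1\hat V_2^\top,\\
F_i&=\beta^{-1/2}P(\hat V_2\hat W_i^\top+\hat W_i\hat V_2^\top)Q=\beta^{-1/2}\hat V_2\hat W_i^\top Q .
\end{aligned}
$$

The matrices $U_0$ and $U_0^\top$ are internal, and $\|F_i\|^2\le2$.

The matrix $\hat V_1^\top P_1\hat V_1$ is a Schur complement of $V^\top HV$, so its spectrum lies in $[1-\theta,1+\theta]$. Hence the $r$ nonzero singular values of $U_0=P_1U_0P_2$ lie in the same interval. Let $U$ be its polar factor, so that $UU^\top=P_1$ and $U^\top U=P_2$.

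The Newton–Schulz iterates for $U$ satisfy $U_j=P_1U_jP_2$, and therefore $U_j^2=0$. The iteration can thus be written with commutators:

$$
U_{j+1}=\tfrac32U_j-\tfrac12U_jU_j^\top U_j=\tfrac32U_j-\tfrac14\big[[U_j,U_j^\top],U_j\big].
$$

It sends a singular value $1+u$ to $1-\frac32u^2-\frac12u^3$, so $U_j=U+O(\theta^{2^j})$. Consequently $U$, $U^\top$ and

$$
J=[U,U^\top]=P_1-P_2
$$

are internal and $r$-simulable. The matrices $E_i=[U,F_i]=UF_i$ and their transposes are also $r$-simulable. They satisfy $E_i=P_1E_iQ$ and $E_i^\top E_i=F_i^\top F_i$.

Define $G=B^{-1}\sum_iE_i^\top E_i$ and $\sigma=\mu/(2B\beta)$. Since $\mu\le\beta\le L$, we have $\sigma\in[\frac12\kappa^{-3},\frac12]$. For $w\in\mathbb R^{d-2r}$,

$$
\|Q\hat Ww\|^2=\min_\xi\|H^{1/2}(Ww+V\xi)\|^2\ge\mu\|w\|^2 .
$$

As $Q$ has rank $d-2r$, this gives $Q\hat W\hat W^\top Q\succeq\mu Q$. Together with $\hat V_2^\top\hat V_2\succeq\frac12I$, it yields

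$$
\sigma Q\preceq G\preceq2Q.\tag{B.1}
$$

Finally, the symmetric matrix

$$
M=\frac1B\sum_i[F_i^\top,F_i]+4J+7K_2
=G+4P_1+\Big(7K_2-4P_2-\frac1B\sum_iF_iF_i^\top\Big)
$$

is $d$-simulable. The term in parentheses is supported on the range of $P_2$, where its spectrum lies in $[1-7\theta,3+7\theta]\subset[0,4]$. Hence $0\preceq M\preceq4I$.

For the operator $\mathcal A$ of Lemma A.4, the block structure of $M$ gives $\mathcal A^j(E_i)=E_ie^{-jG}$. With $q$ and $n$ from Lemma A.3, (B.1) implies

$$
q(\mathcal A)E_i=E_iG^++O(\kappa^{-10}),\qquad\|E_iG^+\|=O(\kappa^3).\tag{B.2}
$$

### B.3. Accumulating one block of the correction

From now on, $\zeta=\kappa^{-30}$. Note that $n=O(\kappa^2)$.

The matrix $E_i'=K^+E_i$ is $r$-simulable, because it is within $O(\theta^k)$ of $\sum_{j<k}(1-\operatorname{ad}_K)^jE_i$. Fix words

$$
\Phi\approx e^M,\qquad\Omega_i\approx e^{E_i'},\qquad\Lambda_i\approx e^{-E_i^\top/B},\qquad\Gamma\approx e^J,\qquad\Xi\approx e^{-3K}.
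$$

Each has error $O(\zeta)$ and length $O(d\kappa^{\delta/2}\log d)$, and $\Gamma$ and $\Xi$ use only directions in $\operatorname{range}V$.

Consider the word

$$
\Theta_i(s)=S_V(s)\,\Omega_i\,S_V(s)^{-1}\Omega_i^{-1}.
$$

Since $(E_i')^2=0$ and $E_i'K=0$, we have $e^{E_i'}Ke^{-E_i'}=K-E_i$. Hence $\Theta_i(0)=I$ and

$$
\tilde E_i:=\Theta_i'(0)=K-\Omega_iK\Omega_i^{-1}=E_i+O(\zeta).
$$

Lemma A.2 and Cauchy's estimate give

$$
\Theta_i(s)=I+s\tilde E_i+O(\kappa^2s^2)\qquad\text{for }|s|\le1/(2\ell).\tag{B.3}
$$

Let $m=\lceil C_1n\rceil$, where the constant $C_1$ is chosen below. Put $\tau=e^{-m}$ and $s_j=\tau e^{-4j}q_j$, and define

$$
D_i=\Theta_i(s_0)\,\Phi\,\Theta_i(s_1)\,\Phi\cdots\Phi\,\Theta_i(s_n)\,\Phi^{-n}
=\prod_{j=0}^n\Phi^j\Theta_i(s_j)\Phi^{-j}.
$$

The second equality is exact, because inverse words are exact. The first form uses only $2n$ copies of $\Phi^{\pm1}$.

Put $\mathcal A'(X)=e^{-4}\Phi X\Phi^{-1}$, so that $\|\mathcal A'-\mathcal A\|=O(\zeta)$. The quantities $\kappa$, $\sum_j|q_j|$ and $\|\Phi^{\pm j}\|$ for $j\le n$ are all at most $e^{O(n)}$. Expanding the product with (B.3) therefore gives

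$$
D_i=I+\tau\,q(\mathcal A')\tilde E_i+O(\tau^2e^{C_2n}),
$$

where $C_2$ does not depend on $C_1$ once $C_1$ is large. Choose $C_1$ so that $\tau e^{C_2n}\le\zeta$. Lemma A.4 and (B.2) then yield

$$
D_i=I+\tau Y_i,\qquad Y_i=E_iG^++O(\kappa^{-10}).\tag{B.4}
$$

### B.4. Applying the corrections

A word with directions in $\operatorname{range}V$ is exactly the identity on the range of $Q$, and it preserves the range of $P$. For large $\kappa$,

$$
\|P\Xi P\|\le e^{-3(1-\theta)}+O(\zeta)\le e^{-2},\qquad e^{-1}P\Gamma P=P_1+e^{-2}P_2+O(\zeta).
$$

It follows that

$$
\Xi^m=Q+O(\tau^2),\qquad\Gamma^mQ=Q,\qquad\tau\Gamma^m=P_1+O(m\zeta).
$$

Combining these relations with (B.4) gives

$$
\Gamma^mD_i\,\Xi^m=\Gamma^m\big(Q+\tau Y_iQ+O(\tau^2)\big)=Q+E_iG^++O(\kappa^{-10}).
$$

Also $\Lambda_i=I-E_i^\top/B+O(\zeta)$, $E_i^\top Q=0$ and $QE_i=0$. Thus the word

$$
R_i=\Xi^m\Lambda_i\,\Gamma^mD_i\,\Xi^m
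$$

satisfies

$$
R_i=Q-\Pi_i+O(\kappa^{-10}),\qquad\text{where }\Pi_i=B^{-1}E_i^\top E_iG^+.\tag{B.5}
$$

The matrices $G^{-1/2}\Pi_iG^{1/2}$, regarded as operators on the range of $Q$, are positive semidefinite and sum to the identity. Write the $i$th as $C_iC_i^\top$, where $C_i$ has as many columns as $W_i$ has nonzero columns. Then $C=[C_1\cdots C_B]$ is square and $CC^\top=I$, so $C^\top C=I$. These operators are therefore mutually orthogonal projectors.

Consequently $\prod_{i=1}^B(Q-\Pi_i)=0$. By (B.1), every subproduct has norm at most $\sqrt{2/\sigma}\le2\kappa^{3/2}$. Expanding in the errors of (B.5) and using $B\le\kappa^2$, we obtain

$$
\|R_B\cdots R_1\|\le2\kappa^{3/2}\Big[\big(1+O(\kappa^{3/2-10})\big)^B-1\Big]=O(\kappa^{-5}).
$$

This is at most $\frac12$ for $\kappa\ge\kappa_0(\delta)$.

Each $R_i$ consists of $O(n)$ words of length $O(d\kappa^{\delta/2}\log d)$, and $n=O(\sqrt{B\beta/\mu}\,\log\kappa)$. The word $R_B\cdots R_1$ therefore has the stated length. ∎
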